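# The Price of Immunity to the Taxonomy in Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel (2009) asked for learning algorithms that are immune to arbitrary choices in a label taxonomy, and proposed a distribution-calibrated loss as a step towards them. We study what immunity costs under this loss. Call a learner *immune* if its decision to file an instance under a category does not depend on which other categories exist. With $k$ labels and at most $N$ benchmark classifiers per taxonomy, a learner that never sees the taxonomy attains excess risk $\epsilon\ln k$ on all taxonomies at once from $O((k\log k+\log N)/\epsilon^2)$ examples, for every distribution and every $\epsilon\ge 1/k$. For large $k$ and small $\epsilon$, this is optimal among immune learners. The computational price is much higher. If noisy sparse linear equations are hard, no polynomial-time immune learner comes within any constant factor of the better of two given probabilistic classifiers. When the benchmarks output single labels, polynomial time is possible for each fixed $\epsilon$. However, under the same assumption, competing in polynomial time with $r\ge4$ such benchmarks at a small enough constant $\epsilon$ takes $k^{\Theta(r)}$ examples.

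## 1 Introduction

In hierarchical classification, labels are arranged in a tree and a mistake is charged by its distance in the tree [8]. The tree is written by an editor, and a different editor would write a different one. Dekel [7] argued that learning should ideally be immune to such choices. His remedy was to give each edge a length equal to its conditional self-information, which yields the distance of Jiang and Conrath [15]. This calibrated loss does not change when a path is subdivided.

It does change when labels are regrouped. Suppose that one editor of a bird taxonomy places CROW and RAVEN under CORVID and another does not. Confusing the two birds is cheaper for the first editor, so the two editors may select different models. These models may then disagree on whether a photograph shows a SPARROW, a category that both editors define identically. We call a learner *immune* if this cannot happen. The requirement resembles Arrow's independence of irrelevant alternatives [2].

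The Bayes classifier is immune. Under any tree distance, it predicts the smallest category with conditional probability above one half [18]. It is therefore common to train a flat probabilistic model and consult the taxonomy only when decoding [17]. But when none of the available models is correct, the best one depends on the taxonomy. Can an immune learner match it?

Statistically, it can. One randomized forecaster, trained on $O((k\log k+\log N)/\epsilon^2)$ examples, competes with the best of $N$ classifiers on every taxonomy simultaneously, for $\epsilon\ge1/k$ (Thm. 1). Unlike the estimates in [7], the guarantee needs no lower bound on label probabilities. It also covers taxonomies fitted to the training set, as in [21]. Whether such reuse of data is legitimate was left open in [7]. For large $k$ and small $\epsilon$ the bound is optimal, and two benchmarks already force its $k\log k$ term (Thm. 2).

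Computationally, it cannot, under the sparse learning-parity-with-noise assumption. No polynomial-time learner approximates the better of two probabilistic classifiers within any constant factor while being even approximately immune (Thm. 3). For benchmarks that output a single label, we give an algorithm whose time is polynomial for each fixed $\epsilon$ (Thm. 4), and we show that its exponent must grow (Thm. 5). On the hard instances, selecting the best benchmark for a given taxonomy takes a number of examples independent of $k$. The difficulty comes entirely from immunity.

The closest earlier work concerns forecasts that serve many losses at once: omniprediction [13, 11] and decision calibration [22, 16]. Calibration relative to a given label tree is studied in [10]. Our upper bounds adapt the methods of the former literature to an unknown and unbounded loss. Gopalan, Hu and Rothblum [12] show that decision calibration is as hard as agnostically learning halfspaces. Calibration is only a sufficient condition for accuracy, so this leaves other routes open. Our lower bounds concern accuracy itself, and they apply even to learners that receive the taxonomy and never form a forecast. To our knowledge, they are the first of this kind. They build on the use of random constraint problems in learning lower bounds [5, 4].

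We define the problem in Sec. 2 and determine its sample complexity in Secs. 3 and 4. Sec. 5 proves hardness for probabilistic benchmarks, Sec. 6 treats label-valued benchmarks, and Sec. 7 discusses what remains open.

## 2 Problem Setting

Let $\mathcal X$ be a countable instance space and $\mathcal Y$ a set of $k\ge2$ labels. A *taxonomy* $T$ is a family of nonempty subsets of $\mathcal Y$, called *categories*, any two of which are nested or disjoint. It contains the root $\mathcal Y$ and all singletons. The parent of $A$ is $A^+$. The *flat* taxonomy $T_0$ has only the root and the singletons.

Examples $(X,Y)$ are drawn from a distribution $\mathcal D$ with a positive label marginal $p$. The edge above $A\ne\mathcal Y$ has weight $w_A=\ln(p(A^+)/p(A))$. A classifier $h$, possibly randomized, maps instances to categories. It *files* $x$ under $A$ if $h(x)\subseteq A$, and $h_A(x)$ denotes the probability of this event. The calibrated loss of [7] is the weighted distance from $h(X)$ to $\{Y\}$. Summing over edges, its expectation is

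$$R_T(h)=\sum_{A\in T\setminus\{\mathcal Y\}} w_A\,\mathrm{err}_A(h),\qquad \mathrm{err}_A(h)=\mathbb E\big|h_A(X)-1_{Y\in A}\big| .$$

Define the *margin* $\mu_A(x)=2\Pr(Y\in A\mid x)-1$. Since $\mathrm{err}_A(h)=p(A)-\mathbb E[h_A\mu_A]$, we have

$$R_T(h)=H(Y)-V_T(h),\qquad V_T(h)=\sum_A w_A\,\mathbb E[h_A(X)\mu_A(X)] . \tag{1}$$

We call $V_T(h)$ the *value* of $h$. Always predicting the root has value zero and risk $H(Y)\le\ln k$, so we measure excess risk in units of $\ln k$.

For each $T$, fix a finite set $\mathcal H_T$ of benchmark classifiers, and let $\mathrm{opt}_T$ be their smallest risk. Our main example is the following. A *forecaster* $f$ maps each instance to a distribution over $\mathcal Y$. It is *decoded* by predicting the smallest category of mass above $1/2$, optionally backing off to the ancestor at a fixed cutoff depth. *Competing with* a set $F$ of forecasters means taking $\mathcal H_T$ to be these classifiers, of which there are at most $k|F|$. A forecaster is *label-valued* if it always outputs a point mass.

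A learner knows the benchmarks and receives $T$ and an i.i.d. sample $S$. Let $P_A(x;S,T)$ be the probability that its output $h$ files $x$ under $A$. The learner is **$\tau$-immune** if

$$|P_A(x;S,T)-P_A(x;S,T')|\le\tau\qquad\text{for all }S,\ x,\ T,\ T'\text{ and }A\in T\cap T',$$

and **immune** if this holds with $\tau=0$. It is **$\epsilon$-accurate** if $\mathbb E R_T(h)\le \mathrm{opt}_T+\epsilon\ln k$ for all $T$ and $\mathcal D$. Running time includes both training and prediction, with the forecasters in $F$ available as oracles. We count arithmetic operations in the upper bounds.

Two of our hard distributions leave some labels unused. They are to be read as limits in which $Y$ is replaced by a uniformly random label with probability tending to zero. A category of unused labels has negative margin, so it cannot add to the learner's value. The benchmarks that we use never file under such a category, so its contribution to their risk tends to zero. All other quantities are continuous.

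## 3 Learning Without the Taxonomy

**Theorem 1.** *Suppose that $|\mathcal H_T|\le N$ for all $T$, and let $1/k\le\epsilon\le1$. There is an immune learner that uses $O((k\log k+\log N)/\epsilon^2)$ examples, consults the taxonomy only when decoding, and outputs classifiers $h^T$ such that, for every $\mathcal D$,*
$$\mathbb E\,\max_T\big(R_T(h^T)-\mathrm{opt}_T\big)\le\epsilon\ln k .$$

The maximum is inside the expectation, so $T$ may depend arbitrarily on the sample.

We first remove the unknown weights from the problem. A *filing rule* assigns to each $x$ a random family of *accepted* subsets of $\mathcal Y$. The family contains $\mathcal Y$, is closed under supersets, and has no two disjoint members. Accepting the sets that have mass above $1/2$ under a forecast is an example. A filing rule has a well-defined error $\mathrm{err}_A$ on every set $A$. A *layer* of $T$ is a possibly empty family $\mathcal A\subseteq T$ of disjoint categories. The *regret* of a rule is

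$$\Gamma=\max_{T,\ \mathcal A,\ h^*\in\mathcal H_T}\ \sum_{A\in\mathcal A}\big(\mathrm{err}_A(\text{rule})-\mathrm{err}_A(h^*)\big)\ \ge0 .$$

To guard against very rare labels, draw $m_0=\lceil k/\epsilon\rceil$ extra examples and let $U$ be the set of their labels. Let $h^T(x)$ be the smallest accepted category of $T$ that meets $U$. Then $h^T$ files $x$ under $A$ exactly when $A$ is accepted and meets $U$. This condition does not involve $T$, so the resulting learner is immune.

**Lemma 1.** $\mathbb E\max_T\big(R_T(h^T)-\mathrm{opt}_T\big)=O\big((\mathbb E\Gamma+\epsilon)\ln(k/\epsilon)\big)$.

*Proof.* For $t\ge0$ let $\mathcal A_t=\{A\in T: p(A)<e^{-t}\le p(A^+)\}$. This is a layer, and $A$ belongs to it for an interval of $t$ of length $w_A$. Hence, for every classifier $h$,
$$R_T(h)=\int_0^\infty\sum_{A\in\mathcal A_t}\mathrm{err}_A(h)\,dt .$$

Rejecting a set $A$ that misses $U$ raises its error by at most $p(A)$. So for each $t$, the integrand for $h^T$ exceeds that for any $h^*\in\mathcal H_T$ by at most $\Gamma+p(\mathcal Y\setminus U)$. Moreover,
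$$\mathbb E\,p(\mathcal Y\setminus U)=\sum_y p(y)(1-p(y))^{m_0}\le k/m_0\le\epsilon .$$

Every member of $\mathcal A_t$ lies in $\mathcal Y_t=\{y:p(y)<e^{-t}\}$. So the integrand for $h^T$ is also at most $p(\mathcal Y_t)+1_{U\cap\mathcal Y_t\neq\emptyset}$, whose expectation is at most $(1+m_0)ke^{-t}$.

Neither bound depends on $T$. Use the first up to $t_0=\ln((1+m_0)k/\epsilon)$ and the second beyond it. The total is at most $t_0(\mathbb E\Gamma+\epsilon)+\epsilon$. $\square$

We make $\Gamma$ small by defensive forecasting [19, 16]. A *test* is a function $g(\pi,x,y)\in[-2,2]$ of a forecast, an instance and a label. Its *discrepancy* is
$$\tilde g(\pi,x,y)=g(\pi,x,y)-\mathbb E_{y'\sim\pi}\,g(\pi,x,y') .$$
For a randomized forecaster $\Pi$, write $\tilde g(\Pi,x,y)$ for the average over $\pi\sim\Pi(x)$. The procedure in Fig. 1 uses exponential weights twice. The inner use is the no-regret solution of an expected variational inequality [20].

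> INPUTS: a finite set $\mathcal G$ of tests, an accuracy $\epsilon$, examples $(x_i,y_i)_{i=1}^m$.
>
> Set $\eta=\epsilon/48$ and $L=\lceil288\ln k/\epsilon^2\rceil$. For $i=1,\dots,m$:
>
> 1. Let $\lambda_i(g)\propto\exp\big(\eta\sum_{j<i}\tilde g(\Pi_j,x_j,y_j)\big)$ and $g_i=\sum_g\lambda_i(g)\,g$.
> 2. Define $\Pi_i(x)$ as uniform on $\pi_1,\dots,\pi_L$, where $\pi_l(y)\propto\exp\big(\eta\sum_{l'<l}g_i(\pi_{l'},x,y)\big)$.
>
> OUTPUT: the uniform mixture $\Pi$ of $\Pi_1,\dots,\Pi_m$.

Figure 1: Training a forecaster against a set of tests.

**Lemma 2.** *If $m\ge288\ln(2|\mathcal G|)/\epsilon^2$, then $\mathbb E_S\max_{g\in\mathcal G}\mathbb E_{X,Y}\,\tilde g(\Pi,X,Y)\le\epsilon$.*

*Proof.* For any sequence of payoffs in $[-4,4]$, exponential weights over $M$ experts has average regret at most $\ln M/(\eta n)+8\eta$ after $n$ rounds [3]. Applied to step 2, this gives $\tilde g_i(\Pi_i,x,y)\le\epsilon/3$ for all $x$ and $y$. Applied to step 1, it then gives $\frac1m\sum_i\tilde g(\Pi_i,x_i,y_i)\le2\epsilon/3$ for every $g$.

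The forecaster $\Pi_i$ depends only on earlier examples. So $\mathbb E_{X,Y}\tilde g(\Pi_i,X,Y)-\tilde g(\Pi_i,x_i,y_i)$ is a martingale difference confined to an interval of length 8. By Hoeffding's lemma, the expected maximum over $g$ of the average of these differences is at most $\ln|\mathcal G|/(\eta m)+8\eta\le\epsilon/3$. $\square$

*Proof of Theorem 1.* Let $\theta(q)=1_{q>1/2}$. For each $T$, layer $\mathcal A$ and $h^*\in\mathcal H_T$, define the *layer test*

$$g(\pi,x,y)=\sum_{A\in\mathcal A}\big|\theta(\pi(A))-1_{y\in A}\big|-\sum_{A\in\mathcal A}\big|h^*_A(x)-1_{y\in A}\big| . \tag{2}$$

Each sum lies in $[0,2]$ by disjointness. If $y\sim\pi$, then $\theta(\pi(A))$ is an optimal guess of $1_{y\in A}$, so $\mathbb E_{y\sim\pi}g\le0$ and $g\le\tilde g$. Therefore Lemma 2 gives $\mathbb E\Gamma\le\epsilon$ for the rule that draws $\pi\sim\Pi(x)$ and accepts the sets of mass above $1/2$.

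A taxonomy has fewer than $2k$ categories. There are thus at most $(2k)^{2k}$ taxonomies, each with at most $2^{2k}$ layers, and $\ln|\mathcal G|\le 2k\ln(4k)+\ln N$. Lemma 1 bounds the excess risk by $O(\epsilon\ln(k/\epsilon))$. Since $\epsilon\ge1/k$, running the learner with a small constant multiple of $\epsilon$ proves the claim. $\square$

## 4 The Sample Size Is Optimal

The term $k\log k$ came from a union bound over taxonomies. It is nevertheless necessary, even for a learner that is shown $T$ and needs to be accurate only on that $T$.

**Theorem 2.** *Let $k$ be sufficiently large, $\epsilon\le1/400$ and $N\ge2$. There is a set of at most $N$ forecasters such that every $\epsilon$-accurate, $\frac12$-immune learner competing with it needs $\Omega((k\log k+\log N)/\epsilon^2)$ examples. This holds even if the benchmarks use no cutoffs.*

*Proof.* Put $\gamma=200\epsilon$ and let $n=2^\ell$ be the largest power of two with $3n+2\le k$. We use labels $a_1,\dots,a_n$, labels $c_v$ for $v\in\{\pm1\}^\ell$, and two labels $b,b'$. Let $\sigma:[n]\to\{\pm1\}^\ell$ be a uniformly random bijection.

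The instance $x=(i,j)$ is uniform on $[n]\times[\ell]$. Let $z_x$ be the $j$th coordinate of $\sigma(i)$, so exactly half of the $z_x$ are positive. Put $\mu(x)=\gamma(z_x+\frac12)$. The label is $a_i$ with probability $(1+\mu(x))/2$, and is otherwise uniform on $\{b,b'\}$.

There are two forecasters, neither of which depends on $\sigma$. The first, $f_1$, outputs $a_i$. The second, $f_2$, puts mass $1/2$ on $a_i$ and spreads the rest evenly over $\{c_v:v_j=1\}$. Let $T_\sigma$ be $T_0$ with the categories $A_i=\{a_i,c_{\sigma(i)}\}$ added.

At $x=(i,j)$, only one category can contribute positively to Eq. (1). It is $\{a_i\}$ in $T_0$ and $A_i$ in $T_\sigma$, where $\{a_i\}$ has weight zero. It has margin $\mu(x)$ and weight $\ln k+O(1)$. Replacing this weight by $\ln k$ changes values by $O(\gamma)$. After dividing by $\gamma\ln k$, accuracy therefore permits a deficit of
$$\epsilon'=\epsilon/\gamma+O(1/\ln k)\le1/100 .$$

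Let $q_\pm$ be the mean of $P_{\{a_i\}}(x;S,T_0)$ over $\sigma$, $S$ and $x$, conditional on $z_x=\pm1$. Comparing with $f_1$ on $T_0$ gives
$$\tfrac34q_+-\tfrac14q_-\ge\tfrac12-\epsilon',\qquad\text{so}\qquad q_+\ge\tfrac23-\tfrac43\epsilon' .$$

On $T_\sigma$, the forecaster $f_2$ files $x$ under $A_i$ exactly when $z_x=1$, and its normalized value is $3/4$. By immunity,
$$P_{A_i}(x;S,T_\sigma)\ge P_{\{a_i\}}(x;S,T_\sigma)\ge P_{\{a_i\}}(x;S,T_0)-\tfrac12 .$$
The learner's normalized value is thus at most $\frac34-\frac14(q_--\frac12)$, which gives $q_-\le\frac12+4\epsilon'$.

Now guess $z_x=1$ with probability $P_{\{a_i\}}(x;S,T_0)$. This guess depends on $\sigma$ only through $S$, and its average error is $(1-q_++q_-)/2<0.45$. By Fano's inequality and concavity, $H(z\mid S)\le n\ell(\ln2-1/200)$. Since $H(z)=\ln n!\ge n\ell\ln2-n$, we get
$$I(z;S)\ge n\ell/200-n .$$
Each example has Kullback–Leibler divergence at most $\mathbb E\mu^2\le\frac94\gamma^2$ from the distribution with $\mu\equiv0$. Hence $I(z;S)\le\frac94\gamma^2m$, and $m=\Omega(k\log k/\epsilon^2)$.

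The second term is standard. Let $d=\lfloor\log_2N\rfloor$, take instances $(i,j)\in[n]\times[d]$, and set $\mu=\gamma z_j$ for a uniform $z\in\{\pm1\}^d$. For each $z$, include the forecaster that outputs $a_i$ if $z_j=1$ and the uniform distribution otherwise. Accuracy on $T_0$ yields guesses of the $z_j$ with average error at most $\epsilon'$. The same information bound gives $m=\Omega(d/\epsilon^2)$. We take whichever construction gives the larger bound. $\square$

## 5 Reducing Noisy Linear Equations to Immune Learning

The learner of Thm. 1 maintains exponentially many tests. We now show that no efficient substitute exists, under a standard assumption.

Fix a prime $Q$, an arity $r\ge3$ and a noise rate $\nu\in(0,1)$, and draw a uniform secret $\sigma\in\mathbb F_Q^{r\times n}$. An *equation* consists of uniform indices $i_1,\dots,i_r\in[n]$, uniform nonzero coefficients $t_1,\dots,t_r$, and a right-hand side $\rho$. In a *planted* equation, $\rho=\sum_jt_j\sigma_{j,i_j}$, except that with probability $\nu$ it is replaced by a uniform field element. In a *random* equation, $\rho$ is always uniform.

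**Assumption (sparse LPN; see [1, 6]).** *For all constants $Q,r,\nu$ and $c>0$, no randomized polynomial-time algorithm distinguishes $n^{r/2-c}$ planted equations from random ones with constant advantage for all large $n$.*

The usual formulation does not divide the variables into $r$ blocks. It implies ours, because a constant fraction of its equations take one variable from each block. The next theorem uses only $Q=2$.

**Theorem 3.** *Under the assumption, for every $C\ge1$ and $0\le\tau<1$ there is an $\epsilon>0$ with the following property. No $\tau$-immune learner running in time polynomial in $k$ guarantees*
$$\mathbb E R_T(h)\le C\cdot\mathrm{opt}_T+\epsilon\ln k$$
*for all $T$, all $\mathcal D$ and all sets of two forecasters.*

*Proof.* Put $\delta=(1-\tau)/(20C)$, $\epsilon=\delta^2$ and $\nu=\delta^2/C$. Suppose that such a learner runs in time $k^c$. The arity $r$ is a large constant, chosen at the end.

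*A polynomial for parity.* As in Daniely [4], we use the fact that parity has low degree on typical inputs. For $\xi\in\{\pm1\}^r$, let $Z$ count the negative coordinates. Let $I$ be the set of integers within $\sqrt{r/\nu}$ of $r/2$, and define
$$\Psi(\xi)=\pm\prod_{t\in I}\big(Z-t-\tfrac12\big).$$
This polynomial has degree at most $d=|I|\le2\sqrt{r/\nu}+1$ and never vanishes on the cube. With the right choice of sign, $\operatorname{sgn}\Psi(\xi)=\prod_j\xi_j$ whenever $Z\in I$. For uniform $\xi$, Chebyshev's inequality gives $\Pr(Z\notin I)\le\nu/4$. Expand $\Psi=\sum_{|J|\le d}\Psi_J\prod_{j\in J}\xi_j$ and rescale so that $\sum_J|\Psi_J|=1$.

*The distribution.* Let $M=n^d$. Given an equation, draw $u\in[M]$ and $v\in\mathbb F_2^r$ uniformly, and set
$$x=\big(u,(i_j,v_j)_{j\le r}\big),\qquad \chi=(-1)^{\rho+\sum_jv_j},\qquad \xi_j=(-1)^{\sigma_{j,i_j}+v_j}.$$
For every $\sigma$, the vector $\xi$ is uniform and the bit $\chi$ is unbiased. For planted equations, $\chi\ne\operatorname{sgn}\Psi(\xi)$ with probability at most $\nu$, and hence at most $2\nu$ given either value of $\chi$.

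Define $\mathcal D$ as follows. With probability $1-\delta$, draw $x$ conditional on $\chi=1$ and label it $a_u$. Otherwise, draw $x$ conditional on $\chi=-1$ and label it $b_u$.

*The forecasters.* Besides the $a_u$ and $b_u$, the label set contains a *literal* $(u,J,(i_j)_{j\in J},s)$ for every $u$, every $J\subseteq[r]$ with $|J|\le d$, every choice of indices, and every sign $s$. The literal is *true* if $s\prod_{j\in J}(-1)^{\sigma_{j,i_j}}=1$. Thus $k=\Theta(n^{2d})$.

The forecaster $f_1$ outputs $a_u$. The forecaster $f_2$ puts mass $1/4$ on each of $a_u$ and $b_u$. For each $J$, it puts mass $|\Psi_J|/2$ on the literal that has the $u$ and the indices of $x$ and the sign $\operatorname{sgn}(\Psi_J)\prod_{j\in J}(-1)^{v_j}$. Both are efficiently computable without $\sigma$.

Form $T_\sigma$ by adding two categories to $T_0$ for each $u$. The category $A_u$ contains $a_u$ and the true literals indexed by $u$. The category $B_u$ contains $b_u$ and the false ones. Then $f_2(x)$ gives $A_u$ mass $\frac12+\frac14\Psi(\xi)$, gives $B_u$ the rest, and gives no singleton a strict majority.

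The singletons $\{a_u\},\{b_u\}$ in $T_0$ and the categories $A_u,B_u$ in $T_\sigma$ all have weight $(\frac12+o(1))\ln k$. In $T_\sigma$ those singletons have weight zero. Consequently,
$$R_{T_0}(f_1)\le(\delta+o(1))\ln k,\qquad R_{T_\sigma}(f_2)\le(2\nu+o(1))\ln k .$$

*What the learner must do.* Let $q_\pm$ be the mean of $P_{\{a_u\}}(x;S,T_0)$ given $\chi=\pm1$. On $T_0$, count only the failures to file under the correct $\{a_u\}$. On $T_\sigma$, count only the incorrect filings under $A_u$, and use $P_{A_u}(x;S,T_\sigma)\ge P_{\{a_u\}}(x;S,T_0)-\tau$. The assumed guarantee gives
$$\tfrac12(1-\delta)(1-q_+)\le C\delta+\epsilon+o(1),\qquad \tfrac12\delta(q_--\tau)\le2C\nu+\epsilon+o(1).$$
For large $n$, these imply $q_+\ge1-3C\delta$ and $q_-\le\tau+7\delta$. Hence $q_+-q_-\ge(1-\tau)/2$.

*The distinguisher.* Convert the given equations into a sample by rejection sampling on $\chi$. With probability $1-o(1)$, this takes $O(k^c)$ equations. Run the learner on $T_0$, which requires no knowledge of $\sigma$. Obtain $(x,\chi)$ from one fresh equation, and guess $\chi=1$ exactly when the output files $x$ under $\{a_u\}$.

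For random equations the guess is correct with probability $1/2$. For planted equations it is correct with probability $\frac12+\frac12(q_+-q_-)-o(1)$. We have used $O(n^{2dc})$ equations. Since $d=O(\sqrt r)$, a large enough $r$ makes $2dc<r/2-1$, contradicting the assumption. $\square$

A learner that outputs a forecast without seeing the taxonomy, and then applies Bayes decoding, is immune. Thm. 3 therefore also rules out polynomial-time omniprediction for the calibrated tree losses, even against two explicit forecasters.

## 6 Label-Valued Benchmarks

The preceding reduction hides a threshold function inside a benchmark. A label-valued benchmark leaves no room for one, and polynomial time becomes possible. It is also possible for arbitrary forecasters if the admissible categories can be listed.

**Theorem 4.** *Let $1/k\le\epsilon\le1$. An immune learner competing with $F$ attains the guarantee of Thm. 1 in each of the following cases.*

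*(a) If $F$ is label-valued, with time and sample size $k^{O(1/\epsilon^2)}\,\mathrm{poly}(|F|)$.*

*(b) If $F$ is label-valued and $|F|=r$, with $O(k^{r+1}/\epsilon^2)$ examples and time polynomial in this number.*

*(c) For any finite $F$, if only taxonomies with categories in a given list $\mathcal C$ are considered, with time and sample size $\mathrm{poly}(k,|\mathcal C|,|F|,1/\epsilon)$.*

For example, if editors may only regroup siblings in a fixed tree of fan-out $b$, then (c) applies with $|\mathcal C|\le k2^b$.

*Proof.* By Lemma 1 and the rescaling used for Thm. 1, it suffices to obtain $\mathbb E\Gamma=O(\epsilon)$.

(a) We decode with a low-degree polynomial, in the spirit of [14, 12]. Fix an odd $K=O(1/\epsilon^2)$ with $2/\sqrt{K-1}\le\epsilon$. Draw $K$ labels independently from the forecast, and accept the sets that contain a majority of them. This is a filing rule, and its layer tests are given by Eq. (2) with $\theta(q)=\Pr(\mathrm{Bin}(K,q)>K/2)$.

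We bound the cost of voting as in the analysis of nearest neighbors [9]. Let $y\sim\pi$, and suppose that $q=\pi(A)=\frac12-t$ with $t>0$. By Cantelli's inequality, the error of the vote exceeds the optimal error by
$$2t\,\theta(q)\le\frac{2t\,q(1-q)}{q(1-q)+Kt^2}=\frac{2t\,q(1-q)}{\frac14+(K-1)t^2}\le\frac{2q}{\sqrt{K-1}} .$$
By symmetry, the final bound also holds when $q\ge\frac12$. Summing over a layer gives $g\le\tilde g+\epsilon$.

Now run Fig. 1 with the tests
$$g(\pi,x,y)=\mathbb E_{y_1,\dots,y_K\sim\pi}\,\alpha(y_1,\dots,y_K,y)-\beta(f(x),y),$$
where $f\in F$ and $\alpha,\beta$ range over all tables with entries in $\{0,2\}$. Every layer test lies in their convex hull, so Lemma 2 gives $\mathbb E\Gamma\le2\epsilon$. Here $\ln|\mathcal G|=O(k^{K+1}+\ln|F|)$.

For fixed $f$, the sum in step 1 is a linear form in the table entries, with computable coefficients $c_e$. Thus $\lambda_i$ gives $f$ weight proportional to $\prod_e(1+\exp(2\eta c_e))$, and the entries are independent given $f$. So $g_i$ can be evaluated without listing the tests, within the stated time.

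(b) Estimate the joint law of $(f_1(X),\dots,f_r(X),Y)$ by its empirical distribution. The expected $\ell_1$ error is at most $\sqrt{k^{r+1}/m}$. Forecast the empirical conditional law of $Y$, or an arbitrary fixed law on an unseen tuple, and use $\theta(q)=1_{q>1/2}$. Every layer test is then a function of this $(r+1)$-tuple with nonpositive empirical mean. Hence $\Gamma$ is at most twice the $\ell_1$ error.

(c) On a category $A$, a benchmark either follows $1_{f(x)(A)>1/2}$ for some $f\in F$ or never files. So the layers with at most one category give at most $|\mathcal C|(|F|+1)+1$ tests. Run Fig. 1 on them with accuracy $\epsilon/k$. A layer has at most $k$ categories, so $\mathbb E\Gamma\le\epsilon$. $\square$

The exponents in (a) and (b) cannot be replaced by a constant. The reason is that immunity itself creates a hard function. Each benchmark forces a simple decision on one category, and the learner must then accept the union of these categories whenever it accepts any one of them.

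**Theorem 5.** *Under the assumption, for every even $r\ge4$ there is an $\epsilon=r^{-O(r)}$ with the following property. No polynomial-time $\epsilon$-immune learner that uses at most $k^{r/2-1}$ examples is $\epsilon$-accurate against every set of $r$ label-valued forecasters for all large $k$.*

*Proof.* Suppose that such a learner exists. Choose a prime $Q\in[4r,8r]$, let $\nu=1/2$, and put
$$\kappa=\frac{Q-1}{4Q},\qquad\gamma=\frac{\kappa}{(Q-1)^{r}},\qquad\epsilon=\frac{\gamma^2}{4(r+2)^2},\qquad M=\lceil n^{1/r}\rceil .$$
Constants in $O(\cdot)$ below may depend on $r$.

*The distribution.* The labels are $b$, the labels $a_u$ for $u\in[M]$, and the literals $(u,j,i,v)\in[M]\times[r]\times[n]\times\mathbb F_Q$. A literal is *true* if $\sigma_{j,i}=v$. Thus $k=\Theta(n^{1+1/r})$ and $\ln k=(r+1)\ln M+O(1)$.

Given a planted equation of arity $r$, draw $u$ and $v_1,\dots,v_r$ uniformly, and let $x=(u,(i_j,v_j)_{j\le r})$. The coefficients $t_j$ are not part of $x$. The benchmarks are $f_j(x)=(u,j,i_j,v_j)$ for $j\in[r]$.

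Let $z_j\in\{0,1\}$ indicate that $f_j(x)$ is true. For every $\sigma$, the $z_j$ are independent with mean $1/Q$. Define
$$\phi(x)=\prod_j\psi(z_j),\qquad \psi(1)=1,\qquad\psi(0)=-\frac1{Q-1}.$$
Since $\mathbb E\psi(z_j)=0$, we have $\mathbb E\phi=0$ and $\mathbb E[z_j\phi]=0$.

Let $\chi$ be the indicator of $\rho=\sum_jt_jv_j$, and let $\omega$ be a primitive $Q$th root of unity. For $s\neq0$, the mean of $\omega^{st_j(\sigma_{j,i_j}-v_j)}$ over $t_j$ is $\psi(z_j)$. Expanding the indicator in characters therefore gives
$$\mathbb E\Big[\chi-\frac1Q\ \Big|\ x,\sigma\Big]=(1-\nu)\frac{Q-1}{Q}\,\phi(x)=2\kappa\phi(x). \tag{3}$$

Choose the label to be each $f_j(x)$ with probability $\gamma$, to be $a_u$ with probability $\frac{1-\gamma}2+\frac14(\chi-\frac1Q)$, and to be $b$ otherwise. By Eq. (3), $\Pr(Y=a_u\mid x)=(1-\gamma+\kappa\phi)/2$.

*The taxonomies.* Let $B_{u,j}$ consist of $a_u$ and the true literals of the form $(u,j,\cdot,\cdot)$, and let $A_u=\bigcup_jB_{u,j}$. At an instance with first coordinate $u$, their margins are
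$$\mu_j=\gamma(2z_j-1)+\kappa\phi,\qquad \mu_*=-\gamma+2\gamma\sum_jz_j+\kappa\phi .$$
Because $r$ is even, our choice of $\gamma$ makes $\mu_*=0$ when all the $z_j$ vanish. Also $\mathbb E\mu_*=-\gamma+2\gamma r/Q\le-\gamma/2$.

The taxonomy $T_j$ has depth two. Its top-level categories are the sets $B_{u,j}$ for $u\in[M]$, together with one category containing all remaining labels. Define $T_*$ in the same way from the sets $A_u$. Write
$$h_j=P_{B_{u,j}}(x;S,T_j),\qquad h_*=P_{A_u}(x;S,T_*).$$
Some taxonomy contains both $B_{u,j}$ and $A_u$, and in it filing under the first implies filing under the second. Applying immunity twice gives
$$h_*\ge h_j-2\epsilon . \tag{4}$$

*What the learner must do.* In $T_j$ and $T_*$, the categories $B_{u,j}$ and $A_u$ have weight $\ln M+O(1)$. They have margin $-1$ at instances with a different first coordinate. Singleton literals always have negative margin. All other categories have weight $O(1)$, and contribute $O(1)$ to Eq. (1) because the depth is two.

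Let $\epsilon'=(r+2)\epsilon$, and take expectations over $\sigma$, $S$ and $x$. On $T_j$, the benchmark $f_j$ cut off at depth one files $x$ under $B_{u,j}$ exactly when $z_j=1$. For large $n$, accuracy therefore gives $\mathbb E[(z_j-h_j)\mu_j]\le\epsilon'$. Since $(z_j-h_j)(2z_j-1)=|z_j-h_j|$, this reads
$$\kappa\,\mathbb E[h_j\phi]\ge\gamma\,\mathbb E|z_j-h_j|-\epsilon' . \tag{5}$$

On $T_*$, comparison with the cutoff at depth zero gives $\mathbb E[h_*\mu_*]\ge-\epsilon'$. We have $|\mu_*|\le\sum_jz_j$, because $|\mu_*|\le1$ and $\mu_*$ vanishes when the sum does. Using Eq. (4) and $2r/Q\le1$,
$$-\epsilon'\le\mathbb E\mu_*-\mathbb E[(1-h_*)\mu_*]\le-\frac\gamma2+\sum_j\mathbb E[z_j(1-h_*)]\le-\frac\gamma2+\sum_j\mathbb E|z_j-h_j|+\epsilon .$$
Summing Eq. (5) over $j$ now yields
$$\kappa\sum_j\mathbb E[h_j\phi]\ge\gamma\Big(\frac\gamma2-2\epsilon'\Big)-r\epsilon'\ge\frac{\gamma^2}4 . \tag{6}$$

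*The distinguisher.* The taxonomy $T_j$ depends only on row $j$ of the secret. Given equations of arity $r-1$, choose $j\in[r]$ uniformly and generate row $j$ at random. Extend each equation to arity $r$ by drawing $i_j$ and $t_j$ and adding $t_j\sigma_{j,i_j}$ to its right-hand side. This maps planted equations to planted ones and random equations to random ones.

Convert the equations into examples and run the learner on $T_j$. From one fresh equation obtain $(x,\chi)$. Let $W=\chi-1/Q$ if the output files $x$ under $B_{u,j}$, and $W=0$ otherwise. Accept with probability $(1+W)/2$.

For random equations, $\mathbb EW=0$. For planted equations, Eqs. (3) and (6) give $\mathbb EW\ge\gamma^2/(2r)$, a positive constant. The number of equations used is at most
$$k^{r/2-1}+1=O\big(n^{(r-1)/2-1/r}\big),$$
which contradicts the assumption at arity $r-1$. $\square$

For fixed $r$ and this $\epsilon$, three regimes can be compared. On the instances above, the label marginal is known and all losses are $O(\ln k)$, so a learner that need not be immune can select the best benchmark from $O(1)$ examples. An immune learner with unlimited time needs at most $O(k\log k)$. An immune learner in polynomial time needs between $k^{r/2-1}$ and $O(k^{r+1})$.

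## 7 Discussion

Immunity to the taxonomy can be achieved, and its worst-case statistical price is $\Theta(k\log k/\epsilon^2)$ examples in the range covered by Thms. 1 and 2. Under sparse LPN, it cannot be achieved in polynomial time against general forecasters. An efficient learner must then let some decisions depend on the editor's other categories, or else restrict the benchmarks or the admissible categories, as in Thm. 4.

Our results have limits. They concern single-label problems and finite benchmark sets, the upper bounds assume $\epsilon\ge1/k$, and the computational lower bounds are conditional. For label-valued benchmarks, we have not found the best exponent of $k$ as a function of $\epsilon$. Thms. 4 and 5 place it between $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ and $O(1/\epsilon^2)$. Finally, our hard taxonomies are adversarial. It would be useful to identify families of editorial choices that are too large to list but still admit efficient immune learning.
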